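\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{rem}[Thm]{Remark}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{The Exact Acceleration Rate of\\ Heavy-Ball-Based Hard Thresholding}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Heavy-ball-based hard thresholding (HBHT) was designed to speed up iterative hard thresholding (IHT), yet its known global error bounds deteriorate when momentum is added. We determine how much acceleration survives the thresholding. Let $\delta$ bound the restricted isometry constant $\delta_{4k}$, let HBHT use Polyak's parameters for $\delta$, and let $q=\delta/(1+\sqrt{1-\delta^2})$ be the heavy-ball rate on a known support. We prove that the worst-case rate of HBHT over $k$-sparse signals is exactly $\sqrt2\,q$ if $\delta<\delta^*\approx0.6529$, and that recovery can fail if $\delta\ge\delta^*$. The upper bound holds from all $k$-sparse initial points, tolerates noise, and does not involve the smallest entry of the signal. The rate is better than that of IHT with any constant stepsize and, for $\delta\le0.365$, with any adaptive stepsizes. If the sparsity is sufficiently overestimated, the same rate holds for any $\delta<2\sqrt2/3$, and this limit is also sharp. As $\delta\to0$, no choice of the two parameters avoids the factor $\sqrt2$.

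\section{Introduction}

Consider the recovery of a sparse signal $x\in\mathbb R^n$ from the data $y=Ax+\nu$, where $A$ is an $m\times n$ matrix with $m<n$ and $\nu$ is an error vector. A standard model for this task is
\begin{equation}\label{model}
\min_z\{\|y-Az\|_2^2:\ \|z\|_0\le k\},
\end{equation}
in which $k$ is an upper estimate of the sparsity level $s$ of $x$.

We begin with what is known about thresholding methods for \eqref{model}. Iterative hard thresholding (IHT) \cite{BD09} keeps the $k$ largest entries of a gradient step. Zhao and Luo \cite{ZL} showed that it reduces the error by the factor $\eta\delta_{3k}$, where $\eta=(\sqrt5+1)/2$. Sun, Zhou, Zhao and Meng \cite{SZZM} added Polyak's momentum term $\beta(x^p-x^{p-1})$ \cite{Pol} and called the resulting algorithm heavy-ball-based hard thresholding (HBHT). They proved global linear convergence, but with a rate no smaller than $\eta(1+\beta)\delta_{3k}$. Their bound is thus best when the momentum is switched off. The same difficulty arises for Nesterov-type momentum: Khanna and Kyrillidis \cite{KK} note that their bound does not improve on IHT, and leave provable acceleration open.

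Acceleration has been proved near a solution that exhausts the constraint, as in the work of Vu and Raich \cite{VR} on matrix completion. For sparse vectors, the closest result is due to Mukhopadhyay and Mukherjee \cite{MM}. Under $\delta_{3k}<1/(2\eta+1)\approx0.236$, their adaptive momentum method nearly attains Polyak's rate once it has locked onto the true support. Their bound on the lock-in time grows without limit as the $k$th largest entry of $x$ tends to zero. When $\|x\|_0<k$, the support of the iterates need not settle at all.

This paper asks how fast HBHT really is when the support is free to keep changing. Suppose that $\delta_{3k+s}\le\delta$, and take Polyak's parameters for the interval $[1-\delta,1+\delta]$:
\begin{equation}\label{polyak}
\alpha=1+q^2,\qquad \beta=q^2,\qquad\text{where } q=\frac{\delta}{1+\sqrt{1-\delta^2}},\ \text{ i.e., }\ \delta=\frac{2q}{1+q^2}.
\end{equation}
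On a known support, the heavy-ball method has rate $q$ and gradient descent has rate $\delta$. We show that hard thresholding costs exactly a factor $\sqrt2$. For $s=k$ and $\delta<\delta^*\approx0.6529$, HBHT started at zero satisfies
\[
\|x^p-x\|_2\le Ck^{C}(\sqrt2\,q)^p\|x\|_2+C\|\nu\|_2
\]
for every $k$-sparse $x$, where $C$ depends only on $\delta$. The base $\sqrt2\,q$ cannot be lowered, and for $\delta\ge\delta^*$ the algorithm can have false fixed points. At $\delta=0.6$, for instance, the rate is $0.471$. The best bound in \cite{SZZM,ZL} is then $0.971$, and IHT with a constant stepsize cannot do better than $0.6$. We also find the sharp threshold for every ratio $k/s\le4$. To our knowledge, this is the first global guarantee showing that HBHT is faster than IHT.

Several of our tools have earlier sources. Quadratic certificates and cycling examples for momentum methods were developed in \cite{LRP,GTD}, and the exact rate of Polyak's tuning on unconstrained smooth strongly convex functions was found in \cite{PT}. Those results do not cover the discontinuous iteration studied here. Fixed points of IHT and the role of the ratio $s/k$ were analyzed in \cite{CT,LB,SL}. Grouping the entries of a signal by magnitude to get signal-independent iteration counts is an idea used in \cite{BFH}. The new ingredients are two Lyapunov functions adapted to hard thresholding, and a trajectory on which the second of them is tight.

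Section \ref{sec2} fixes the notation and recalls the algorithm. The error bounds are proved in Section \ref{sec3} and their sharpness in Section \ref{sec4}. Section \ref{sec5} lists what remains open.

\section{Preliminary and algorithm}\label{sec2}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $c_+=\max\{c,0\}$. For an index set $\Lambda$ with complement $\overline\Lambda$, the vector $z_\Lambda$ agrees with $z$ on $\Lambda$ and vanishes elsewhere. The set $\mathcal L_k(z)$ consists of the indices of $k$ largest entries of $z$ in magnitude, and $\mathcal H_k(z)=z_{\mathcal L_k(z)}$. Our upper bounds hold however ties are broken. In the examples, ties go to the smaller index.

Throughout, $1\le s\le k$ and $0<\delta<1$. The letter $C$ denotes positive constants that may change from line to line. They depend only on $\delta$ and, where it appears, on the parameter $\sigma$ of Theorem \ref{thm-global}.

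\subsection{Basic inequalities}

\begin{Def}[\cite{CaT}]
The restricted isometry constant $\delta_\ell$ of $A$ is the least $c\ge0$ such that $\big|\|Az\|^2-\|z\|^2\big|\le c\|z\|^2$ for all $\ell$-sparse $z$. The matrix has the restricted isometry property (RIP) of order $\ell$ if $\delta_\ell<1$.
\end{Def}

\begin{Lem}[\cite{Fou}]\label{lem-rip}
If $|\Lambda\cup\supp(z)|\le\ell$, then $\|((I-A^TA)z)_\Lambda\|\le\delta_\ell\|z\|$. If $|\Lambda|\le\ell$, then $\|(A^Tv)_\Lambda\|\le\sqrt{1+\delta_\ell}\,\|v\|$ for all $v\in\mathbb R^m$.
\end{Lem}

\begin{Lem}[\cite{SL,ZL}]\label{lem-gold}
If $z$ is $k$-sparse, $u\in\mathbb R^n$ and $\Lambda=\supp(z)\cup\supp(\mathcal H_k(u))$, then $\|\mathcal H_k(u)-z\|\le\eta\|(u-z)_\Lambda\|$.
\end{Lem}

\subsection{Algorithm}

Given $\alpha>0$, $\beta\ge0$ and $k$-sparse points $x^0,x^1$, the HBHT algorithm of \cite{SZZM} computes
\[
u^p=x^p+\alpha A^T(y-Ax^p)+\beta(x^p-x^{p-1}),\qquad x^{p+1}=\mathcal H_k(u^p),\qquad p\ge1 .
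\]
Unless stated otherwise, the parameters are those in \eqref{polyak}. The signal need not be exactly sparse. We set
\[
S=\mathcal L_s(x),\quad \nu'=\nu+Ax_{\overline S},\quad \eps=\|\nu'\|,\quad e^p=x^p-x_S,\quad D_p=\|e^p\|+\|e^{p-1}\|,
\]
and
\[
B=(I-A^TA)/\delta,\qquad \lambda=\sqrt2\,q .
\]
Note that $\lambda<1$ if and only if $\delta<2\sqrt2/3$. In this notation,
\begin{equation}\label{rec}
u^p-x_S=2qBe^p-q^2e^{p-1}+\alpha A^T\nu'.
\end{equation}
If $\delta_{3k}\le\delta$, Lemmas \ref{lem-rip} and \ref{lem-gold} give the estimate on which \cite{SZZM} is based:
\begin{equation}\label{crude}
\|e^{p+1}\|\le\eta\big(2q\|e^p\|+q^2\|e^{p-1}\|+3\eps\big).
\end{equation}

Let $S^0,S^1$ be the supports of $x^0,x^1$, let $S^{p+1}=\mathcal L_k(u^p)$, and let $\mu_p$ be the $k$th largest magnitude in $u^p$. The missed and the false indices at step $p$ are
\[
U_p=S\setminus S^{p+1},\qquad T_p=S^{p+1}\setminus S .
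\]
With $j=|S\cap S^{p+1}|$ we have $|U_p|=s-j\le\frac sk(k-j)=\frac sk|T_p|$. Since $|e^{p+1}_i|\ge\mu_p$ on $T_p$, it follows that
\begin{equation}\label{count}
|U_p|\,\mu_p^2\le\frac sk\,\|(e^{p+1})_{T_p}\|^2 .
\end{equation}

\section{Analysis of HBHT}\label{sec3}

The analysis has two stages. We first prove linear convergence up to the sharp threshold, and then use it to improve the rate to $\lambda$.

Both stages rescale one step by a target rate $\rho>0$, which will depend only on $\delta$ and $\sigma$. For fixed $p\ge1$, put
\begin{equation}\label{scale}
a=\frac{e^{p+1}}{\rho},\quad b=\rho e^{p-1},\quad r=\frac{u^p-x^{p+1}}{\rho},\quad \hat w=\frac{2q}{\rho}Be^p,\quad w=\hat w+\frac{\alpha}{\rho}A^T\nu'.
\end{equation}
Then \eqref{rec} reads
\begin{equation}\label{war}
w=a+r+(q/\rho)^2\,b .
\end{equation}
The vector $r$ vanishes on $S^{p+1}$, and $|r_i|\le\mu_p/\rho$ for all $i$. The vectors $a$, $b$ and $e^p$ are supported on $\Omega=S\cup S^{p-1}\cup S^p\cup S^{p+1}$, which has at most $3k+s$ elements. By Lemma \ref{lem-rip} and \eqref{crude},
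\begin{align}
|\langle w-\hat w,a-b\rangle|&\le C\eps(D_p+\eps)&&\text{if }\delta_{3k}\le\delta,\label{noise1}\\
\|w_\Omega\|^2&\le(2q/\rho)^2\|e^p\|^2+C\eps(D_p+\eps)&&\text{if }\delta_{3k+s}\le\delta.\label{noise2}
\end{align}

\subsection{Guaranteed performance under RIP of order $3k+s$}

The first stage rests on three scalar inequalities.

\begin{Lem}\label{lem-scalar}
Let $0<\theta\le0.28$ and $h=(1-\theta)^2/4$. For real $a,b,r$, put $w=a+r+\theta b$ and
\[
\Phi=\frac{1-\theta}{4\theta}w^2+w(a-b)+\theta b^2-a^2 .
\]
\begin{itemize}
\item[(i)] One always has $\Phi\ge-r^2/(1-\theta)$.
\item[(ii)] If $r=0$, then $\Phi+h(b^2-a^2)\ge\frac{(1-\theta)^3}{4\theta}a^2$.
\item[(iii)] If $a=0$, then $\Phi+hb^2\ge0$.
\end{itemize}
\end{Lem}

\begin{proof}
Substituting $a=w-r-\theta b$ gives
\[
\Phi=\frac{1-\theta}{4\theta}(w-2\theta b)^2+r(w-2\theta b)-r^2
=\frac{1-\theta}{4\theta}\Big(w-2\theta b+\frac{2\theta r}{1-\theta}\Big)^2-\frac{r^2}{1-\theta},
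\]
which proves (i). If $r=0$, then $w-2\theta b=a-\theta b$, and hence
\[
\Phi+h(b^2-a^2)=\frac{1-\theta}{4}(a-b)^2+\frac{(1-\theta)^3}{4\theta}a^2 .
\]
If $a=0$, then $\Phi+hb^2=\frac{1-\theta}{4\theta}w^2-wb+\frac{(1+\theta)^2}{4}b^2$. This form is nonnegative because $(1-\theta)(1+\theta)^2-4\theta=1-3\theta-\theta^2-\theta^3>0$.
\end{proof}

For $\sigma\in[1/4,1]$, define $t_\sigma\in(0,1)$ and $\delta^*(\sigma)$ by
\begin{equation}\label{tsigma}
(1-t_\sigma^2)^2=2t_\sigma\sqrt\sigma,\qquad \delta^*(\sigma)=\frac{2t_\sigma}{1+t_\sigma^2}.
\end{equation}
The root is unique by monotonicity. Numerically, $\delta^*(1)\approx0.6529$, $\delta^*(1/2)\approx0.748$ and $\delta^*(1/4)\approx0.823$.

\begin{Thm}\label{thm-global}
Let $\sigma\in[1/4,1]$, $s\le\sigma k$ and $\delta_{3k+s}\le\delta<\delta^*(\sigma)$. Then $\tau:=q/t_\sigma<1$, and the iterates of HBHT satisfy
\[
\|x^p-x_S\|\le C(\tau^pD_1+\|\nu'\|),\qquad p\ge0 .
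\]
\end{Thm}

\begin{proof}
Since $q$ increases with $\delta$, we have $q<t_\sigma$, so $q<\tau<1$. Put $\theta=t_\sigma^2$ and $h=(1-\theta)^2/4$. From $(1-\theta)^4=4\sigma\theta\ge\theta$ and $0.72^4<0.28$ we get $\theta<0.28$. Define
\[
V_p=\|e^p\|^2-2q\langle e^p,Be^{p-1}\rangle+q^2\|e^{p-1}\|^2+h\Big(\|(e^p)_{\overline S}\|^2+\tau^2\|(e^{p-1})_{\overline S}\|^2\Big).
\]
The first three terms are the usual energy of the linear recursion \eqref{rec}, and the last one charges for false entries. By Lemma \ref{lem-rip},
\begin{equation}\label{Vbound}
\big(\|e^p\|-q\|e^{p-1}\|\big)^2\le V_p\le CD_p^2 .
\end{equation}

Use \eqref{scale} with $\rho=\tau$, so that $(q/\rho)^2=\theta$. Since $B$ is symmetric,
\[
V_p-\tau^{-2}V_{p+1}=(1-\theta)\|e^p\|^2+\langle\hat w,a-b\rangle+\theta\|b\|^2-\|a\|^2+h\big(\|b_{\overline S}\|^2-\|a_{\overline S}\|^2\big).
\]
Let $\Phi_i$ be the quantity in Lemma \ref{lem-scalar} for $(a_i,b_i,r_i)$. By \eqref{war}--\eqref{noise2}, the right-hand side is at least
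\[
\sum_{i\in S}\Phi_i+\sum_{i\in\Omega\setminus S}\big[\Phi_i+h(b_i^2-a_i^2)\big]-C\eps(D_p+\eps).
\]
Apply part (i) of the lemma on $S$, part (ii) on $T_p$, and part (iii) on the rest of $\Omega$. Because $(1-\theta)^4=4\sigma\theta$, the two sums together are at least
\[
\frac{1}{1-\theta}\big(\sigma\|a_{T_p}\|^2-\|r_{U_p}\|^2\big),
\]
which is nonnegative by \eqref{count}. Therefore
\begin{equation}\label{Vrec}
V_{p+1}\le\tau^2V_p+C\eps(D_p+\eps).
\end{equation}

It remains to pass from $V_p$ to the error. Put $\Delta_p=\tau^pD_1+\eps$. We may assume $\Delta_p>0$, since otherwise all errors vanish by \eqref{crude}. Fix $P$, and let $M\ge1$ be the least number such that $D_p\le M\Delta_p$ for $1\le p\le P$. For such $p$, \eqref{Vrec} yields
\[
V_p\le C\tau^{2p}D_1^2+CM\eps\sum_{j=1}^{p-1}\tau^{2(p-j)}\Delta_j\le CM\Delta_p^2 .
\]
By \eqref{Vbound}, $\|e^p\|\le q\|e^{p-1}\|+C\sqrt M\Delta_p$. As $q<\tau$, iterating this gives $D_p\le C\sqrt M\Delta_p$ for $1\le p\le P$. Thus $M\le\max\{1,C\sqrt M\}$, and $M$ is bounded independently of $P$.
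\end{proof}

\subsection{The accelerated rate}

For $s=k$, Theorem \ref{thm-global} gives the rate $\tau\approx2.69q$. That proof allows entries of the signal to be missed in the most harmful way at every step. However, a fixed entry does appreciable harm only while it is comparable to the threshold $\mu_p$. To exploit this we use a second, nonquadratic function. Let $\psi(z)=\sum_{i\in S}\min\{z_i^2,x_i^2\}$ and
\[
W_p=3\|e^p\|^2-4q\langle e^p,Be^{p-1}\rangle+\lambda^2\|e^{p-1}\|^2-\tfrac14\big(\psi(e^p)+\lambda^2\psi(e^{p-1})\big).
\]

\begin{Lem}\label{lem-W}
Let $\delta_{3k}\le\delta<2\sqrt2/3$, and put
\[
\gamma=\frac{1-\lambda^4}{4},\qquad L_p=\sum_{i\in U_p}\big(4\mu_p|x_i|-\gamma x_i^2\big)_+ .
\]
\begin{itemize}
\item[(i)] One has $C^{-1}D_p^2\le W_p\le CD_p^2$, $\ \|e^p\|^2\le12W_p$, and $L_p\le\frac{4s}{\gamma k}\|e^{p+1}\|^2$.
\item[(ii)] If $\delta_{3k+s}\le\delta$, then $W_{p+1}\le\lambda^2W_p+L_p+C\eps(D_p+\eps)$.
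\item[(iii)] In any case, $W_{p+1}\le\lambda^2W_p+C(\|x_{U_p}\|+\eps)(D_p+\eps)$.
\end{itemize}
\end{Lem}

\begin{proof}
(i) Write $X=\|e^p\|$ and $Y=\lambda\|e^{p-1}\|$. Lemma \ref{lem-rip} and $0\le\psi(z)\le\|z\|^2$ give $W_p\le CD_p^2$ and
\[
W_p\ge\tfrac{11}4X^2-2\sqrt2XY+\tfrac34Y^2=\tfrac1{12}X^2+\tfrac34\big(Y-\tfrac{4\sqrt2}{3}X\big)^2 .
\]
This form is positive definite. Each term of $L_p$ is at most $4\mu_p^2/\gamma$, so the last claim follows from \eqref{count}.

(ii) Use \eqref{scale} with $\rho=\lambda$, so that $\hat w=\sqrt2Be^p$ and $w=a+r+b/2$. Then
\begin{equation}\label{Wid}
W_p-\lambda^{-2}W_{p+1}=2\|e^p\|^2+\sum_{i\in\Omega}\big[b_i^2-3a_i^2+2\hat w_i(a_i-b_i)+\pi_i\big],
\end{equation}
where $\pi_i=\frac14\min\{a_i^2,x_i^2/\lambda^2\}-\frac14\min\{b_i^2,\lambda^2x_i^2\}$ for $i\in S$, and $\pi_i=0$ otherwise. Expanding $w_i=a_i+r_i+b_i/2$ gives the identity
\[
w_i^2+b_i^2-3a_i^2+2w_i(a_i-b_i)=(r_i-b_i/2)^2+4a_ir_i .
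\]
Hence \eqref{noise1} and \eqref{noise2} imply
\[
W_p-\lambda^{-2}W_{p+1}\ge\sum_{i\in\Omega}F_i-C\eps(D_p+\eps),\qquad F_i=(r_i-b_i/2)^2+4a_ir_i+\pi_i .
\]
If $i\in S^{p+1}$, then $r_i=0$ and $\pi_i\ge-b_i^2/4$, so $F_i\ge0$. If $i\notin S\cup S^{p+1}$, then $a_i=\pi_i=0$, so again $F_i\ge0$. If $i\in U_p$, then $a_i=-x_i/\lambda$, $|r_i|\le\mu_p/\lambda$ and $\pi_i\ge\gamma x_i^2/\lambda^2$. In this case $\lambda^2F_i\ge-4\mu_p|x_i|+\gamma x_i^2$. Summing proves (ii).

(iii) Let $\Omega'=S^{p-1}\cup S^p\cup S^{p+1}$ and $J=S\setminus\Omega'\subseteq U_p$. On $J$, each of $e^{p-1},e^p,e^{p+1}$ equals $-x$, and $\|\hat w_J\|\le\sqrt2\|e^p\|$. So the terms of \eqref{Wid} with $i\in J$ total at most $C\|x_J\|D_p$ in absolute value.

Next write $e^p=(e^p)_{\Omega'}-x_J$. Apply Lemma \ref{lem-rip} to the first part on $\Omega'$, and to the second part on two sets of size at most $2k$ that cover $\Omega'$. This gives
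\[
\|w_{\Omega'}\|\le\sqrt2\|e^p\|+C(\|x_J\|+\eps).
\]
We can now repeat the proof of (ii) on $\Omega'$, with the error term $C(\|x_J\|+\eps)(D_p+\eps)$. Finally, by \eqref{count} and \eqref{crude},
\[
L_p\le4\mu_p\sqrt{|U_p|}\,\|x_{U_p}\|\le4\|e^{p+1}\|\,\|x_{U_p}\|\le C(D_p+\eps)\|x_{U_p}\|.\qedhere
\]
\end{proof}

We can now prove the main error bound.

\begin{Thm}\label{thm-main}
Suppose that $\delta_{3k+s}\le\delta$ and that one of the following holds:
\begin{itemize}
\item[(a)] $s\le\sigma k$ and $\delta<\delta^*(\sigma)$ for some $\sigma\in[1/4,1]$;
\item[(b)] $\delta<2\sqrt2/3$ and $s\le(1-2q^2)^2k/200$.
\end{itemize}
Then, for all $k$-sparse $x^0,x^1$ and all $p\ge1$, HBHT with the parameters \eqref{polyak} satisfies
\begin{equation}\label{main}
\|x^p-x_S\|\le C\,\Gamma^{C}(\sqrt2\,q)^p\big(\|x^1-x_S\|+\|x^0-x_S\|\big)+C\|\nu'\|,\qquad \Gamma=\frac{k+1}{k-s+1}.
\end{equation}
The same bound holds with $\Gamma=2^s$ under the single assumption
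\begin{itemize}
\item[(c)] $\delta_{3k}\le\delta\le0.506$.
\end{itemize}
\end{Thm}

\begin{proof}
In all three cases $\lambda<1$, so Lemma \ref{lem-W} applies.

\emph{Step 1: a preliminary rate.} We claim that there are constants $C_0$ and $\tau\in(0,1)$, depending only on $\delta$ and $\sigma$, such that
\begin{equation}\label{restart}
D_p\le C_0(\tau^{p-j}D_j+\eps),\qquad 1\le j\le p .
\end{equation}
In case (a), apply Theorem \ref{thm-global} with initial points $x^{j-1},x^j$. In case (b), Lemma \ref{lem-W}(i) gives
\[
L_p\le\frac{192\,s}{(1-\lambda^4)k}W_{p+1}\le0.96(1-\lambda^2)W_{p+1}.
\]
Part (ii) of that lemma then yields $\sqrt{W_{p+1}}\le\tau\sqrt{W_p}+C\eps$ with $\tau^2=\lambda^2/(0.04+0.96\lambda^2)<1$, which implies \eqref{restart}. In case (c) we have $\eta(2q+q^2)<1$. Then \eqref{restart} follows from \eqref{crude} by induction, as in \cite{SZZM}, with $\tau$ the positive root of $\tau^2=2\eta q\tau+\eta q^2$.

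\emph{Step 2: removing the noise.} Fix $P\ge1$. If $D_P\le2C_0\eps$, then \eqref{main} holds at $P$. Otherwise \eqref{restart} forces $\eps<\tau^{P-j}D_j$ for every $j\le P$. Substituting this into \eqref{restart} and \eqref{crude}, we obtain
\begin{equation}\label{decay}
0<D_p\le2C_0\tau^{p-j}D_j,\qquad \|e^{p+1}\|\le CD_p,\qquad 1\le j\le p\le P .
\end{equation}
Lemma \ref{lem-W} now gives
\[
W_{p+1}\le\lambda^2W_p\big(1+CE_p+C\tau^{P-p}\big),\qquad 1\le p<P,
\]
where $E_p=L_p/D_p^2$ in cases (a) and (b), and $E_p=\|x_{U_p}\|/D_p$ in case (c). Consequently
\[
W_P\le C\lambda^{2P}W_1\exp\Big(C\sum_{p<P}E_p\Big),
\]
and it suffices to prove that $\sum_{p<P}E_p\le C\log\Gamma$.

\emph{Step 3: cases (a) and (b).} Put $K=8/\gamma$. For $l\in\mathbb Z$, let
\[
G_l=\{i\in S:K^l<|x_i|\le K^{l+1}\},\qquad n_l=k-s+1+\big|\{i\in S:|x_i|\le K^l\}\big|,
\]
and let $L_{p,l}$ be the part of $L_p$ that comes from $G_l$.

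Suppose that $L_{p,l}>0$. Then some $i\in U_p\cap G_l$ has $4\mu_p>\gamma|x_i|$, so $\mu_p>2K^{l-1}$. Exactly $k+1-n_{l-1}$ entries of $x_S$ exceed $K^{l-1}$ in magnitude, and the one at $i$ is not selected. Hence at least $n_{l-1}$ indices $j\in S^{p+1}$ satisfy $|(x_S)_j|\le K^{l-1}<\mu_p/2$. At each of them $|e_j^{p+1}|\ge\mu_p/2$. By \eqref{decay},
\[
2K^{l-1}\sqrt{n_{l-1}}<\mu_p\sqrt{n_{l-1}}\le CD_p .
\]
With $z_p=K^l\sqrt{n_{l-1}}/D_p$, we conclude that
\[
z_p\le C,\qquad \frac{L_{p,l}}{D_p^2}\le\frac{4K^{l+1}\mu_p|G_l|}{D_p^2}\le Cz_p\frac{|G_l|}{n_{l-1}} .
\]

Let $p_l$ be the last $p<P$ with $L_{p,l}>0$, if there is one. By \eqref{decay}, $z_p\le2C_0\tau^{p_l-p}z_{p_l}\le C\tau^{p_l-p}$ for $p\le p_l$. Also $L_{p,l}\le CD_p^2$ by Lemma \ref{lem-W}(i). Therefore
\[
\sum_{p<P}\frac{L_{p,l}}{D_p^2}\le C\sum_{j\ge0}\min\Big\{1,\tau^j\frac{|G_l|}{n_{l-1}}\Big\}
\le C\log\Big(1+\frac{|G_l|}{n_{l-1}}\Big)\le C\log\frac{n_{l+1}}{n_{l-1}} .
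\]
The numbers $n_l$ are nondecreasing and lie between $k-s+1$ and $k+1$. So the sum over $l$ telescopes to at most $2C\log\Gamma$.

\emph{Step 4: case (c).} Fix $i\in S$. Whenever $i\in U_p$, we have $|x_i|\le\|e^{p+1}\|\le CD_p$. Using this at the last such $p<P$, together with \eqref{decay}, gives $\sum_{p<P:\,i\in U_p}|x_i|/D_p\le C$. Summing over $i$ yields $\sum_{p<P}E_p\le Cs$.
\end{proof}

\begin{rem}
In cases (a) and (b), for $0<\epsilon_0<1$, the error falls below $\epsilon_0D_1+C\|\nu'\|$ after
\[
\frac{\log(1/\epsilon_0)}{\log(1/(\sqrt2\,q))}+O(1+\log\Gamma)
\]
iterations, whatever the magnitudes of the entries of $x$. The additive term is $O(\log(k+1))$ if $s=k$, and it is $O(1)$ if $s/k$ stays away from $1$.
\end{rem}

\section{Sharpness of the results}\label{sec4}

For given $k,s,\delta$ and parameters $(\alpha,\beta)$, define the \emph{worst-case rate}
\[
R(\alpha,\beta)=\limsup_{p\to\infty}\Big(\sup\frac{\|x^p-x\|}{\|x^1-x\|+\|x^0-x\|}\Big)^{1/p}.
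\]
The supremum is over all matrices of any size with $m<n$ and $\delta_{3k+s}\le\delta$, all $s$-sparse $x$ with $y=Ax$, and all $k$-sparse $x^0,x^1$ that are not both equal to $x$.

To specify an example it is enough to give a symmetric matrix $B_0$ with $\|B_0\|\le1$. Indeed, take $A=\operatorname{diag}((I-\delta B_0)^{1/2},A_1)$, where $A_1$ has more columns than rows and $\delta_{4k}(A_1)\le\delta$. Such $A_1$ exist \cite[Chapter 9]{FR}, and $\delta_{4k}(A)\le\delta$. If $x,x^0,x^1$ are supported on the first block, then so are all iterates, and
\begin{equation}\label{gen}
u^p-x=\big[(1-\alpha+\beta)I+\alpha\delta B_0\big]e^p-\beta e^{p-1}.
\end{equation}

\subsection{The exact rate and threshold}

Let $d=k-\|x\|_0\ge1$. Take four consecutive blocks of $d$ indices outside $\supp(x)$, with normalized indicator vectors $v_1,\dots,v_4$, and extend these by $v_{j+4}=-v_j$. Define
\[
Qv_j=(v_{j+1}+v_{j-1})/\sqrt2,
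\]
with $Q=0$ on the orthogonal complement of the $v_j$. This is the normalized adjacency matrix of a four-cycle with one negative edge. It is symmetric, and $Q^2v_j=v_j$ because $v_{j+2}=-v_{j-2}$. Thus $\|Q\|=1$.

\begin{Lem}\label{lem-spiral}
Let $B_0=Q$ and $\rho=\alpha\delta/\sqrt2$, and assume that $0<\beta<2\rho^2$ and $|1-\alpha+\beta|<\rho$. For $c>0$, the sequence $x^p=x+c\rho^pv_p$ is a trajectory of HBHT for as long as $c\rho^p$ is smaller than every nonzero $|x_i|$.
\end{Lem}

\begin{proof}
By \eqref{gen},
\[
u^p=x+c\rho^{p+1}\Big[v_{p+1}+\frac{1-\alpha+\beta}{\rho}\,v_p+\Big(1-\frac{\beta}{\rho^2}\Big)v_{p-1}\Big].
\]
The last two coefficients in the bracket have modulus less than $1$. So $\mathcal H_k$ retains $\supp(x)$ and the block of $v_{p+1}$.
\end{proof}

For the parameters \eqref{polyak}, we have $\rho=\lambda$ and the bracket equals $v_{p+1}+\frac12v_{p-1}$. The false entries move to a new block at every step, and the momentum acts only on entries that are about to be discarded.

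\begin{Thm}\label{thm-exact}
Let $R$ be the worst-case rate for the parameters \eqref{polyak}.
\begin{itemize}
\item[(i)] One always has $R\ge\sqrt2\,q$. In particular, $R\ge1$ if $\delta\ge2\sqrt2/3$.
\item[(ii)] Under condition (a) or (b) of Theorem \ref{thm-main}, $R=\sqrt2\,q$.
\item[(iii)] If $s\le k\le4s$ and $\delta\ge\delta^*(s/k)$, then HBHT can have a fixed point different from $x$, and so $R\ge1$.
\end{itemize}
\end{Thm}

\begin{proof}
Part (i) is Lemma \ref{lem-spiral} with $x=0$. Part (ii) follows from (i) and Theorem \ref{thm-main}.

For (iii), let $v$ and $x$ be the normalized indicator vectors of the first $k$ and the next $s$ indices. Take $B_0=-(vx^T+xv^T)$ and $x^0=x^1=\delta v$. Then $u^1=\delta v+\alpha(1-\delta^2)x$. Hence $x^2=\delta v$ provided that
\[
\sqrt{\frac sk}\ \ge\ \frac{\alpha(1-\delta^2)}{\delta}=\frac{(1-q^2)^2}{2q}.
\]
By \eqref{tsigma}, this is equivalent to $\delta\ge\delta^*(s/k)$.
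\end{proof}

Restricting the supremum to signals with exactly $s$ nonzero entries does not improve the rate. One can add entries to $x$ at new coordinates on which $B_0$ vanishes. If they are small enough, they leave any given finite part of the trajectory in Lemma \ref{lem-spiral} unchanged.

\begin{rem}\label{rem-order}
The order $3k+s$ in Theorem \ref{thm-global} cannot be replaced by $3k$. Let $k=s=1$ and $q=0.35$, so that $\delta\approx0.624<\delta^*(1)$. Take $B_0=zz^T-I$ with $z=(-\sqrt2,1,1,1)^T/\sqrt2$. Although $\|B_0\|=3/2$, the matrix $I-\delta B_0$ is positive definite and all $3\times3$ principal submatrices of $B_0$ have norm $1$. The construction above therefore gives $\delta_{3}\le\delta$.

Let $x=(c,0,0,0)^T$ with $c=(1-q)/(\sqrt2q)$, and let $x^0,x^1$ be the second and third coordinate vectors. Then
\[
u^1=\big((1+q^2)c-\sqrt2q,\ 1-q^2,\ 1-2q,\ 1\big)^T,
\]
whose first entry is $0.979\ldots<1$. By symmetry, HBHT cycles through the last three coordinate vectors.
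\end{rem}

\subsection{Zero initial points}

The factor $\sqrt2$ is also present for the usual initialization.

\begin{Thm}\label{thm-zero}
Let $k\ge2$, $\delta<2\sqrt2/3$ and $P\ge2$. There are a matrix with $\delta_{4k}\le\delta$ and a $1$-sparse unit vector $x$ such that HBHT with the parameters \eqref{polyak}, $y=Ax$ and $x^0=x^1=0$ satisfies
\[
\|x^P-x\|\ge\frac{(\sqrt2\,q)^P}{40\sqrt P}.
\]
\end{Thm}

\begin{proof}
Let $x$ be a coordinate vector, and take $Q$ as above with $d=k-1$. Put
\[
\omega=(1000P)^{-1/2},\qquad g=\sqrt2(1-\omega^2),\qquad B_0=(1-\omega^2)Q-\omega(xv_1^T+v_1x^T).
\]
For $z=cx+z'$ with $z'\perp x$, we have $|\langle z,B_0z\rangle|\le(1-\omega^2)\|z'\|^2+2\omega|c|\|z'\|\le\|z\|^2$. Thus $\|B_0\|\le1$.

Let $\chi_p=\langle v_1,v_p\rangle$, which is $\pm1$ if $p\equiv1\pmod4$ and $0$ otherwise. Define $f_0=q$, $f_1=1$, $\zeta_0=\zeta_1=0$ and
\[
f_{p+1}=-f_{p-1}+4\omega^2\chi_{p-1}\zeta_p,\qquad \zeta_{p+1}=g\zeta_p+\chi_pf_p .
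\]
Then $\zeta_p=g^{p-2}$ for $2\le p\le5$. We claim that
\begin{equation}\label{fz}
|f_p|\le1+20\omega^2g^{p-2},\qquad |\zeta_pg^{2-p}-1|\le0.35,\qquad 2\le p\le P .
\end{equation}
Assume this for smaller indices. The first bound follows from $|f_p|\le1+4\omega^2\sum_{j<p}|\zeta_j|$ and $g>1.413$. For the second,
\[
|\zeta_pg^{2-p}-1|=\Big|\sum_{5\le j<p}\chi_jf_jg^{1-j}\Big|\le\frac1{g^4-1}+5\omega^2P<0.35 .
\]

We now show by induction that $e^p=q^{p-1}(-f_px+2\omega\zeta_pv_{p-1})$ for $0\le p\le P$. This is true for $p=0,1$. If it holds up to some $p$ with $1\le p<P$, then \eqref{gen} gives
\[
u^p=(1-q^pf_{p+1})x+2\omega q^p\big[g\zeta_pv_p+(g\zeta_p-\zeta_{p-1})v_{p-2}+f_pv_1\big].
\]
The component of the bracket along $v_p$ is $\zeta_{p+1}$. We check that this block is preferred to the other three. For $p=1,2,3$ the bracket is
\[
v_1,\qquad gv_2-gv_4-qv_1,\qquad g^2v_3+2\omega^4v_1,
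\]
respectively, and the tie at $p=2$ goes to $v_2$. For $p\ge4$, \eqref{fz} gives $|f_p|\le(g^{3-p}+0.02)g^{p-3}$. This is less than $\zeta_{p-1}$, which equals $g^{p-3}$ for $p\le6$ and is at least $0.65g^{p-3}$ for $p\ge7$. Moreover $\zeta_{p-1}+|f_p|\le2.1g^{p-3}<2g\zeta_p$. These two inequalities give
\[
|g\zeta_p-\zeta_{p-1}|+|f_p|<g\zeta_p,
\]
so the block of $v_p$ has the largest entries among the four.

Since $gq<1$ and $q<1/\sqrt2$, \eqref{fz} also gives $1-q^pf_{p+1}>1/4>2\omega q^p\zeta_{p+1}$. Hence $\mathcal H_k$ retains the signal coordinate and the block of $v_p$, which completes the induction. Finally,
\[
\|e^P\|\ge1.3\,\omega q^{P-1}g^{P-2}=\frac{0.65\,\omega}{q}(1-\omega^2)^{P-2}\lambda^P\ge\frac{\lambda^P}{40\sqrt P}.\qedhere
\]
\end{proof}

\subsection{Other parameters and comparison with IHT}

\begin{Thm}\label{thm-other}
Let $\alpha>0$ and $\beta\ge0$ be arbitrary, and write $R=R(\alpha,\beta)$.
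\begin{itemize}
\item[(i)] If $\beta=0$, then $R\ge\delta$.
\item[(ii)] If $R<1$, then $\dfrac{R}{(1-R)^2}\ge\dfrac{\sqrt2\,q}{(1-q)^2}$. Consequently, $\inf_{\alpha,\beta}R(\alpha,\beta)=(\sqrt2+o(1))\,q$ as $\delta\to0$.
\item[(iii)] There is an instance with $\delta_{4k}\le\delta$ on which every step of IHT, whatever its stepsize, multiplies the error by at least $\delta/(1+\delta)$.
\end{itemize}
\end{Thm}

\begin{proof}
Take $B_0=\pm I$, with the signal and the initial points supported on one common coordinate. Thresholding then has no effect, so all roots of
\[
z^2-(1-\alpha+\beta\pm\alpha\delta)z+\beta
\]
have modulus at most $R$. From the product and the sum of the roots,
\begin{equation}\label{roots}
\beta\le R^2,\qquad |1-\alpha+\beta|+\alpha\delta\le2R .
\end{equation}
If $\beta=0$, one root is zero and $R\ge|1-\alpha|+\alpha\delta\ge\delta$. This proves (i).

For (ii), put $\rho=\alpha\delta/\sqrt2$ and suppose that $R<\rho$. Then $\beta>0$, because $R\ge\alpha\delta$ when $\beta=0$. By \eqref{roots}, $\beta<\rho^2$ and $|1-\alpha+\beta|<(2-\sqrt2)\rho$. Lemma \ref{lem-spiral} with $x=0$ now gives $R\ge\rho$, a contradiction. Hence $R\ge\alpha\delta/\sqrt2$.

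Evaluating the polynomial with the plus sign at $z=1$ gives $(1-R)^2\le\alpha(1-\delta)$. Dividing the two inequalities and using $\delta/(1-\delta)=2q/(1-q)^2$ proves the bound in (ii). The matching upper bound on the infimum is Theorem \ref{thm-exact}(ii).

For (iii), take $x=0$, $d=k$ and $B_0=v_1v_2^T+v_2v_1^T$, and start at $v_1$. A gradient step of length $\alpha_p$ maps $v_1$ to $(1-\alpha_p)v_1+\alpha_p\delta v_2$, and acts symmetrically on $v_2$. Thresholding keeps one block. So the error is multiplied by $\max\{|1-\alpha_p|,|\alpha_p|\delta\}\ge\delta/(1+\delta)$.
\end{proof}

\begin{rem}
We have $\sqrt2\,q<\delta$ exactly when $q^2<\sqrt2-1$. This holds for $\delta\le0.91$, and hence throughout cases (a) and (c) of Theorem \ref{thm-main}. We have $\sqrt2\,q<\delta/(1+\delta)$ exactly when $(1+q)^2<\sqrt2$, which holds for $\delta\le0.365$. In that range no stepsize rule lets IHT match HBHT in the worst case. This differs from the unconstrained quadratic case, where Chebyshev stepsizes reproduce the heavy-ball rate.

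Table \ref{tab} compares the rates. Its first two rows need only $\delta_{3k}\le\delta$. So does the fourth row when $\delta\le0.506$, by case (c). Beyond that value it assumes $\delta_{4k}\le\delta$.
\end{rem}

\begin{table}[htbp]
\centering
\caption{Linear rates for $s=k$. A dash means that the bound exceeds $1$.}\label{tab}
\vspace{0.2cm}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & Rate & $\delta=0.2$ & $0.4$ & $0.6$ & $0.65$\\
\hline
HBHT with \eqref{polyak}, bound of \cite{SZZM} & $(\eta+\sqrt{\eta^2+\eta})q$ & 0.371 & 0.767 & -- & --\\
Best bound in \cite{SZZM,ZL} ($\beta=0$) & $\eta\delta$ & 0.324 & 0.647 & 0.971 & --\\
Constant-step IHT, lower bound & $\delta$ & 0.200 & 0.400 & 0.600 & 0.650\\
HBHT with \eqref{polyak}, exact & $\sqrt2\,q$ & 0.143 & 0.295 & 0.471 & 0.522\\
Heavy ball on a known support & $q$ & 0.101 & 0.209 & 0.333 & 0.369\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec5}

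With Polyak's parameters, HBHT accelerates IHT globally, and the worst-case price of not knowing the support is a factor $\sqrt2$ in the linear rate. For $k\le4s$, this rate persists up to the point $\delta^*(s/k)$ at which false fixed points appear.

Several questions remain. We have not determined the exact threshold for $k>4s$, for RIP of order $3k$ alone, or for zero initial points alone. The best rate over all constant parameters is identified only to first order as $\delta\to0$, and we do not know whether the factor $\Gamma^C$ in \eqref{main} is necessary. The pursuit algorithm HBHTP of \cite{SZZM} is not covered, since its least-squares step destroys the coordinatewise structure used in our proofs.

\end{document}
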